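# Selective Sampling with Expert Advice: Optimal Label Complexity under Worst-Case Regret Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who pays for labels would like to keep the regret guarantee of full information on every sequence, and to buy few labels when the data are benign. With $N$ experts and $T$ rounds, the best known result of this kind uses roughly $\sqrt T/\Delta^2$ labels when one expert is better than all others by $\Delta$. Experiments had also suggested, without proof, that the minimax rates of active learning might be compatible with such a guarantee. In this paper, we determine the label complexity in both settings. We sample each comparison between the forecaster and an expert according to its uncertainty, and we aggregate bias-corrected scores with a potential that the sampling noise cannot change. The forecaster has regret $O(\sqrt{T\log N})$ on every sequence. Under a gap $\Delta$, it uses $O(\Delta^{-2}\log N\log T)$ labels. Under Tsybakov noise, it attains the fast regret of full information together with the minimax number of labels, without knowing any noise parameter. We prove matching lower bounds when $N$ is at least polylogarithmic in $T$.

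## 1 Introduction

Prediction with expert advice is a standard model for choosing among several predictors on a data stream. When every label is revealed, exponential weighting loses at most $\sqrt{(T/2)\log N}$ more than the best of $N$ experts over $T$ rounds, whatever the data. In many applications, however, the advice is cheap while each label must be bought from an annotator. Active learning reduces this cost sharply for independent and identically distributed (i.i.d.) data, but its guarantees do not survive a change in the stream.

Castro, Hellström and van Erven (2023) showed that the two goals can be partly reconciled. Their forecaster keeps the full-information regret bound on every sequence. When one expert is better than the rest by $\Delta$ in expectation, it buys $\sqrt T/\Delta^2$ labels, up to logarithmic factors. They also reported experiments under Tsybakov noise in which the average regret appeared to follow the minimax curve of active learning. This leaves two questions.

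1. Does protection against arbitrary sequences really cost polynomially many labels on easy data?
2. Can a forecaster with this protection provably attain the rates of active learning?

We show that the answers are no and yes, respectively.

Our sampling rule is loosely motivated by a design principle of Roy, Ren and Yu (2026), developed for learning a policy from pairwise preferences. They sample each pair of arms with probability proportional to its estimated variance, which equalizes the variances of the inverse-probability-weighted residuals. They then optimize over the resulting bias-corrected scores. Our rule plays a similar role for the $N$ pairs formed by the forecaster and one expert. In our problem, the quantity to equalize is the variance of a score *relative to its squared size*. The sampling noise then becomes multiplicative, so it cannot change the sign of a score. This observation drives both the regret bound and the label bound.

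### 1.1 Prior Art

With a fixed budget of $m$ labels, the minimax regret is of order $T\sqrt{\log N/m}$ (Cesa-Bianchi, Lugosi and Stoltz, 2005). Any saving at regret $O(\sqrt{T\log N})$ must therefore depend on the data. The closest work to ours is Castro et al. (2023), whose query probability is essentially the variance of the weighted vote. Karimi et al. (2021) use a related variance rule for model selection, and their label bound is also polynomial in $T$. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022) obtain savings from the curvature of the loss. Sekhari et al. (2023) allow adversarial contexts but assume a well-specified model for the labels.

For i.i.d. data, the minimax rates of active learning under Tsybakov noise go back to Castro and Nowak (2008). Adaptive methods based on the disagreement coefficient are given by Koltchinskii (2010) and surveyed by Hanneke (2014). Chen, Du and Jamieson (2021) allow corrupted labels on i.i.d. inputs. The inverse-square form of our query probability is that of Beygelzimer et al. (2010), who analyze it for i.i.d. data. None of these results gives a regret bound on arbitrary sequences.

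Monitoring an apparently inferior action at a rate set by its estimated gap is also familiar from bandits (Bubeck and Slivkins, 2012; Seldin and Slivkins, 2014). Auer and Chiang (2016) use geometrically growing time windows in a lower bound, as we do. For bandits with paid observations, Tsuchiya and Ito (2024) obtain logarithmic stochastic bounds, with a worst-case rate of $T^{2/3}$ and polynomial dependence on the number of arms.

Our potential is a one-sided variant of Squint (Koolen and van Erven, 2015). Like NormalHedge (Chaudhuri, Freund and Hsu, 2009), it gives no weight to experts with negative regret. The passage from second-order bounds to fast rates follows Gaillard, Stoltz and van Erven (2014) and Koolen, Grünwald and van Erven (2016).

### 1.2 Our Contributions

- We construct a forecaster with regret at most $7\sqrt{T\log N}$ on every sequence, for any loss in $[0,1]$. A simple modification brings the regret within a factor $1+\delta$ of $\sqrt{(T/2)\log N}$.
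- We bound its regret and its number of labels on benign data. Under a gap, the dependence of the label complexity on $T$ falls from $\sqrt T$ to $\log T$. To our knowledge, it is also the first forecaster proved to combine optimal worst-case regret with the rates of active learning.
- We prove lower bounds for all forecasters that match the label bounds up to constants.

The table summarizes the results for fixed noise parameters, large $T$, $N\ge(8\theta\log T)^5$ and $\log N\le T^{1/4}$. The parameters $B$ and $\alpha$ describe the noise, $\theta$ is a disagreement coefficient, and $\varepsilon=(B\log N/T)^{1/(2-\alpha)}$. Section 4 gives the exact conditions.

| Environment | Regret attained | Optimal number of labels |
|---|---|---|
| Gap $\Delta$ | $\Delta^{-1}\log N$ | $\Delta^{-2}\log N\,\log T$ |
| Bounded noise, $\alpha=1$ | $B\log N$ | $\theta B^2\log N\,\log^2T$ |
| Tsybakov noise, $\alpha<1$ | $T\varepsilon$ | $\theta B^2\varepsilon^{2\alpha-2}\log N$ |

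In the first two rows, the lower bound applies to every forecaster with worst-case regret $O(\sqrt{T\log N})$. In the last row, it applies to every forecaster with the displayed regret.

### 1.3 Roadmap

Section 2 formulates the problem, and Section 3 describes the forecaster. Section 4 states the lower and upper bounds and outlines their proofs. Section 5 applies them to threshold classifiers, and Section 6 discusses limitations. Complete proofs are in Appendix A.

### 1.4 Notation

We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $N\ge2$ and $T\ge3$.

## 2 Preliminaries

### 2.1 Problem Setup

A loss function $\ell$ with values in $[0,1]$ is given. In round $t\in[T]$, the environment chooses advice $f_t=(f_{i,t})_{i\in[N]}$ and a label $Y_t$, possibly depending on the past. The forecaster sees $f_t$ and makes a prediction $\widehat Y_t$. It then chooses a probability $q_t$, draws $Z_t\sim\mathrm{Ber}(q_t)$, and sees $Y_t$ only if $Z_t=1$.

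Let $\ell_{i,t}=\ell(f_{i,t},Y_t)$. Let $\mathcal F_t$ be generated by all variables of the first $t$ rounds. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_{t-1}$.

### 2.2 Regret and Label Complexity

The two performance measures are

$$
\mathrm{Reg}_T=\max_{i\in[N]}\mathbb E\sum_{t=1}^T\big(\ell(\widehat Y_t,Y_t)-\ell_{i,t}\big),\qquad S_T=\sum_{t=1}^TZ_t .
$$

The forecaster incurs its loss in every round, whether or not it buys the label. Its *worst-case regret* is the supremum of $\mathrm{Reg}_T$ over deterministic sequences.

## 3 Optimal Selective Sampling Strategy

The forecaster keeps an $\mathcal F_{t-1}$-measurable distribution $p_t$ on $[N]$ and follows an expert drawn from it. Fix a sufficiently large absolute constant $C_0$, and put

$$
\lambda=C_0\log N,\qquad \Lambda=C_0(\log N+\log\log T).
$$

### 3.1 Uncertainty-weighted Sampling

For the comparison with expert $i$, define

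$$
r_{i,t}=\sum_jp_{j,t}(\ell_{j,t}-\ell_{i,t}),\qquad c_{i,t}=\sum_jp_{j,t}\mathbf 1\{f_{j,t}\ne f_{i,t}\},\qquad V_{i,t}=\sum_{s\le t}c_{i,s}^2 .
$$

Then $|r_{i,t}|\le c_{i,t}\le1$, and the variance proxy $V_{i,t}$ can be computed without labels. We estimate $r_{i,t}$ by zero and add an inverse-probability correction when the label is bought:

$$
\widehat r_{i,t}=\frac{Z_t}{q_t}r_{i,t},\qquad \widehat R_{i,t}=\sum_{s\le t}\widehat r_{i,s},\qquad G_{i,t}=(-\widehat R_{i,t})_+ .
$$

We call $\widehat R_{i,t}$ the *score* of expert $i$ and $G_{i,t}$ its *deficit*. The *leader* $j_t$ is the first maximizer of $\widehat R_{j,t-1}$. With $U_{i,t}=\lambda+V_{i,t-1}+V_{j_t,t-1}$, the sampling rule is

$$
q_{i,t}=\min\Big\{1,\ \frac{\lambda U_{i,t}}{G_{i,t-1}^2}+\frac{\lambda}{G_{i,t-1}}\Big\},\qquad q_t=\max\{q_{i,t}:c_{i,t}>0\}. \tag{1}
$$

Here $q_{i,t}=1$ if $G_{i,t-1}=0$. The maximum of an empty set is $0$. In that case every $r_{i,t}$ vanishes, and we set $\widehat r_{i,t}=0$. Thus $\widehat r_{i,t}$ is always conditionally unbiased for $r_{i,t}$.

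The first term in (1) limits the variance of a score relative to its squared size. The second limits each jump to a small fraction of the deficit.

### 3.2 Prediction from Bias-Corrected Scores

Let $K=\max\{1,\lceil\log_2\sqrt{T/\log N}\rceil\}$, and let $\eta_k=2^{k-1-K}$ for $k\in[K]$. Let $V^\circ_{i,t}=\sum_{s\le t}c_{i,s}^2\mathbf 1\{q_s=1\}$. The weights are

$$
p_{i,t}\ \propto\ \sum_{k=1}^K\frac{\eta_k}{k(k+1)}\sinh\big(\eta_k(\widehat R_{i,t-1})_+\big)\exp\big(-\eta_k^2V^\circ_{i,t-1}\big). \tag{2}
$$

If all of them vanish, $p_t$ is the point mass at $j_t$.

> **Algorithm 1.** Set all scores and variance proxies to zero. For $t=1,\dots,T$:
> 1. Compute the leader $j_t$ and the weights (2).
> 2. Observe $f_t$, and predict the advice of an expert drawn from $p_t$.
> 3. Buy the label with the probability $q_t$ in (1).
> 4. Update $\widehat R_{i,t}$, $V_{i,t}$ and $V^\circ_{i,t}$ for every $i$.

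The algorithm needs only $N$ and $T$, and it takes $O(N\log T)$ arithmetic operations per round.

## 4 Theoretical Guarantees

The worst-case regret bound needs no assumptions. For the label bounds, we use the following conditions, in which $*$ denotes a distinguished expert.

- **(A1) Stationarity.** The pairs $(f_t,Y_t)$ are identically distributed, and each is independent of $\mathcal F_{t-1}$.
- **(A2) Low noise.** There are $B\ge1$, $\alpha\in(0,1]$ and numbers $\Delta_i\in[0,1]$, with $\Delta_*=0$, such that for all $i$,
$$\mathbb E(\ell_{i,t}-\ell_{*,t})\ge\Delta_i,\qquad \mathbb P(f_{i,t}\ne f_{*,t})\le B\Delta_i^\alpha .$$
- **(A3) Disagreement.** There is $\theta\ge1$ such that for all $\varepsilon>0$,
$$\mathbb P\big(f_{i,t}\ne f_{*,t}\text{ for some }i\text{ with }\Delta_i\le\varepsilon\big)\le\theta B\varepsilon^\alpha .$$

When $\Delta_i$ is the excess risk, (A2) is the usual form of Tsybakov's condition. Then (A3) holds with $\theta$ equal to the disagreement coefficient (Hanneke, 2014).

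We say that the environment has *gap* $\Delta>0$ if $\mathbb E(\ell_{i,t}-\ell_{*,t})\ge\Delta$ for all $i\ne*$. In this case (A2) and (A3) hold with $\Delta_i=\Delta$ for $i\neq *$, $\alpha=\theta=1$ and $B=1/\Delta$.

Two deterministic properties of Algorithm 1 underlie the analysis.

**Lemma 1.** *In every round of every run, the following hold.*

1. *The leader lies in the support of $p_t$, and $\widehat R_{j_t,t-1}\ge-1$. Every $j$ in the support has $q_{j,t}=1$.*
2. *If $q_t<1$, then $c_{i,t}=\mathbf 1\{f_{i,t}\ne f_{j_t,t}\}$ for all $i$. If in addition $c_{i,t}>0$, then*
$$\frac1{q_t}\le\min\Big\{\frac{G_{i,t-1}}\lambda,\ \frac{G_{i,t-1}^2}{\lambda U_{i,t}}\Big\}.$$
3. *For every expert $k$, we have $q_t\le\max\{q_{i,t}:f_{i,t}\ne f_{k,t}\}$.*

**Lemma 2.** *In every run, for all $i\in[N]$, $t\le T$ and $k\in[K]$,*

$$
\widehat R_{i,t}\le\eta_kV^\circ_{i,t}+\frac{\log(2Nk(k+1))}{\eta_k}. \tag{3}
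$$

*Consequently, for all $\eta\in(0,1]$,*

$$
\widehat R_{i,t}\le\eta V_{i,t}+\Lambda/\eta,\qquad\text{and hence}\qquad \widehat R_{i,t}\le2\sqrt{\Lambda(\Lambda+V_{i,t})}. \tag{4}
$$

No inverse probability appears in (3). The estimated regret thus obeys a full-information bound on every sample path, however few labels are bought.

### 4.1 Label Lower Bound

The lower bounds already hold for binary advice, binary labels and the zero-one loss.

**Theorem 1.** *There are absolute constants $c>0$ and $T_0$ such that the following hold for $T\ge T_0$ and every forecaster.*

**(a)** *Let $N\ge(8\log T)^5$ and $\Delta\le1/20$. Suppose the worst-case regret is at most $R$, where $1\le R\le cT\Delta$. Then some i.i.d. environment with gap $\Delta$ has*
$$\mathbb ES_T\ge c\,\Delta^{-2}\log N\,\log(T\Delta/R).$$
*For every $N\ge2$, the same holds without the factor $\log N$.*

**(b)** *Let $N\ge(8\theta\log T)^5$ and $B\ge40$. Suppose the worst-case regret is at most $R$, where $1\le R\le T^{3/4}/(\theta B)$. Then some environment satisfying (A1)–(A3) with $\alpha=1$ has*
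$$\mathbb ES_T\ge c\,\theta B^2\log N\,\log^2T .$$

**(c)** *Let $N\ge(8\theta\log T)^5$, and let $\varepsilon>0$ satisfy $\theta B(9\varepsilon)^\alpha\le1$ and $(9\varepsilon)^{1-\alpha}\le B/20$. Suppose $\mathrm{Reg}_T\le\varepsilon T$ in every environment satisfying (A1)–(A3). Then one of these environments has*
$$\mathbb ES_T\ge c\,\theta B^2\varepsilon^{2\alpha-2}\log N .$$

Part (a) identifies a cost of robustness. If the data are known to be i.i.d. with gap $\Delta$, then $O(\Delta^{-2}(\log N+\log T))$ labels identify the best expert with probability $1-1/T$, by Hoeffding's inequality. A worst-case guarantee turns this sum into a product, even if the guarantee is only $R=T^{0.99}$.

The proof has three steps.

**Step 1: Choice of the environments.** Fix $\gamma\in(0,1/20]$, $\mu\in(0,1]$, $\vartheta\ge2$ and a group $J$ of $M$ experts. Each round is *marked* independently with probability $\mu$. In a marked round, the experts in $J$ give independent $\mathrm{Ber}(1/\vartheta)$ advice. In other rounds they predict $0$. The remaining advice may have any law, i.i.d. across rounds. Under $P_0$, the labels are $\mathrm{Ber}(1/2-\gamma)$ and independent of everything else. Predicting $0$ is then optimal, and each $j\in J$ has excess risk

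$$\Delta=2\gamma\mu/\vartheta .$$

Given a window $(t_0,t_1]$ and $j\in J$, the alternative $P_j$ changes only the labels of marked rounds in the window. In those rounds,

$$
P_j(Y_t=1\mid f_t)=\tfrac12-\gamma+4\gamma\,(f_{j,t}-1/\vartheta). \tag{5}
$$

This is at least $1/2+\gamma$ when $f_{j,t}=1$, and at most $1/2-\gamma$ otherwise. Hence expert $j$ is the Bayes predictor throughout the window.

**Step 2: The cost of monitoring one window.** The perturbation in (5) averages to nearly zero over $j$. A forecaster therefore cannot notice it without also learning much about which expert is responsible.

**Lemma 3.** *Let $T\ge T_0$ and $M\ge(4\vartheta\log T)^4$, and put $m=\lceil10^{-5}\vartheta\gamma^{-2}\log M\rceil$. Suppose that, under $P_0$, the expected number of labels bought in marked rounds of the window is at most $m/4$. Then for some $j\in J$, the expected regret against $j$ within the window is at least $\Delta(t_1-t_0)/8$ under $P_j$.*

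**Step 3: Summing over windows.** By time $t_0$, the forecaster is ahead of $j$ by at most $\Delta t_0$ in expectation. A window with $t_1=17t_0$ more than erases this lead, so every time scale beyond $R/\Delta$ needs fresh labels. This gives (a). Part (b) uses a separate group of experts for each of about $\log T$ values of $\Delta$. Part (c) uses the single window $(0,T]$. The details are in Appendices A.3 and A.4.

### 4.2 Regret and Label Upper Bounds

Define $\varepsilon_t=(B\Lambda/t)^{1/(2-\alpha)}$.

**Theorem 2.** *Algorithm 1 has the following guarantees.*

**(a)** *In every environment, $\mathrm{Reg}_T\le7\sqrt{T\log N}$.*

**(b)** *Under (A1) with gap $\Delta$, we have $\mathrm{Reg}_T\le C\Lambda/\Delta$ and*
$$\mathbb ES_T\le\frac C{\Delta^2}\Big(\log N\,\log\Big(e+\frac{T\Delta^2}{\log N}\Big)+\log\log T\Big).$$

**(c)** *Under (A1)–(A3), we have $\mathrm{Reg}_T\le CT\varepsilon_T$ and*
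$$\mathbb ES_T\le C\,\theta B^2\Lambda\,\varepsilon_T^{2\alpha-2}\,\min\Big\{\frac1{1-\alpha},\ \log T\Big\}^2 .$$

When $N\ge\log T$, we have $\Lambda\le2\lambda$. Theorems 1 and 2 then give the table in Section 1.2. Since Theorem 1(c) assumes no worst-case guarantee, robustness costs only a constant factor for each fixed $\alpha<1$.

Part (a) follows from Lemma 2 and unbiasedness. For the other parts, put

$$
A_t=\sum_{s\le t}\mathbb E_sr_{*,s},\qquad \widetilde V_{i,t}=\sum_{s\le t}\mathbb E_sc_{i,s}^2,\qquad v_{i,t}=Bt\max\{\Delta_i,\varepsilon_t\}^\alpha .
$$

Under (A1) and (A2), $A_t$ is nondecreasing and $\mathrm{Reg}_T=\mathbb EA_T$. For $t\ge B\Lambda$, we have $\varepsilon_t\le1$ and

$$
v_{i,t}\ge v_{*,t}\ge\Lambda,\qquad \Lambda v_{*,t}=(t\varepsilon_t)^2. \tag{6}
$$

**Step 1: Moments of the regret.** The noise in the score of the best expert grows with its own deficit. It grows slowly enough that the full-information rate still holds in $L^4$.

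**Lemma 4.** *Assume (A1) and (A2), and let $B\Lambda\le t\le T$. There is an $\mathcal F_t$-measurable $X_t\ge1$ with $\|X_t\|_4\le C$ such that*
$$A_t\le X_t\,t\varepsilon_t,\qquad V_{i,t}+\widetilde V_{i,t}\le X_tv_{i,t}\quad\text{for all }i .$$

**Step 2: Growth of the deficits.** If a deficit shrinks by chance, rule (1) raises the sampling rate and the noise falls. This feedback controls negative moments of the shifted deficits. It also avoids a union bound over time, which would cost a further logarithm.

**Lemma 5.** *Under the same conditions, there is an $\mathcal F_t$-measurable $W_t\ge1$ with $\|W_t\|_{16}\le C$ such that*
$$-\widehat R_{i,t}\ge\frac{\Delta_it}{W_t}-4X_t\sqrt{\Lambda v_{i,t}}\quad\text{for all }i .$$

**Step 3: Counting the labels.** By Lemma 5, an expert with $\Delta_i\ge\varepsilon_t$ requests labels at a rate of order $(\varepsilon_t/\Delta_i)^{2-\alpha}$. By Lemma 1, only experts that disagree with $*$ need to be counted. Summing over dyadic ranges of $\Delta_i$ proves the theorem; see Appendix A.7.

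The leading constant in the worst-case regret can be recovered at a constant-factor cost in labels.

**Corollary 1.** *For every $\delta>0$, there is a forecaster with $\mathrm{Reg}_T\le(1+\delta)\sqrt{(T/2)\log N}$ in every environment. Its expected number of labels is at most $C_\delta(\mathbb ES_T+\log N)$, where $S_T$ refers to Algorithm 1 and $C_\delta$ depends only on $\delta$.*

**Remark 1.** Independence can be dropped in the gap case. Suppose only that $\mathbb E_t(\ell_{i,t}-\ell_{*,t})\ge\Delta$ for all $t$ and all $i\ne*$. If $U_{i,t}$ is replaced by $\lambda+2t$ in (1), then Theorem 2(a), Theorem 2(b) and Corollary 1 continue to hold. Appendix A.7 verifies this.

## 5 Application to Threshold Classifiers

Consider the standard test case for active learning under Tsybakov noise. The input $x_t$ is uniform on $[0,1]$ and, for some $\kappa>1$,

$$\mathbb P(Y_t=1\mid x_t=x)=\tfrac12+\tfrac12\,\mathrm{sign}(x-\tau)\,|x-\tau|^{\kappa-1}.$$

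The experts are threshold classifiers on a grid $\tau_1,\dots,\tau_N$ that contains $\tau$. Their excess risks are $\Delta_i=|\tau_i-\tau|^\kappa/\kappa$, so (A1)–(A3) hold with $\alpha=1/\kappa$ and $B=\theta=2$.

By Theorem 2(c), Algorithm 1 buys at most $m=C_\kappa\Lambda\varepsilon_T^{-(2\kappa-2)/\kappa}$ labels in expectation, and

$$\frac{\mathrm{Reg}_T}T\le C'_\kappa\Big(\frac\Lambda m\Big)^{\kappa/(2\kappa-2)} .$$

The exponent is the minimax exponent of Castro and Nowak (2008) for a learner that chooses its $m$ inputs freely. Algorithm 1 attains it without knowing $\kappa$, and keeps its regret guarantee if the model is entirely wrong.

## 6 Concluding Discussions

Optimal worst-case regret is compatible with logarithmically many labels under a gap, and with the minimax rates of active learning under Tsybakov noise. We established this for a new forecaster, and make no claim about the rates of the particular forecaster of Castro et al. (2023).

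Some limitations remain. The matching lower bounds require $N\ge(8\theta\log T)^5$. For smaller $N$ and a fixed gap, our bounds differ by a factor $O(\log N)=O(\log\log T)$, so they match again for bounded $N$. All guarantees are in expectation. Finally, the constant $C_0$ required by the proofs is large, and we have not studied how to tune it in practice.

## Appendix A: Proofs and Technical Details

### A.1 Proof of Lemma 1

We first show by induction that the largest score is always at least $-1$. Suppose some $j$ has $\widehat R_{j,t-1}>0$. Then $q_{j,t}=1$, so either $q_t=1$ or $c_{j,t}=0$. In both cases $|\widehat r_{j,t}|\le1$, and hence $\widehat R_{j,t}\ge-1$. If no score is positive, the forecaster follows the leader, whose score does not change.

The support of $p_t$ consists of the experts with positive score, or of the leader alone. It therefore contains the leader, and each of its members has deficit at most $1\le\lambda$. This proves part 1.

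If $q_t<1$, then $c_{j_t,t}=0$ because $q_{j_t,t}=1$. All experts in the support thus agree with the leader, which gives the formula for $c_{i,t}$. If also $c_{i,t}>0$, then $q_{i,t}\le q_t<1$, and part 2 follows from (1).

For part 3, the right side equals $1$ if some expert in the support disagrees with $k$. Otherwise $c_{i,t}=\mathbf 1\{f_{i,t}\ne f_{k,t}\}$, and the two sides are equal. ∎

We record two consequences of part 2:

$$
|\widehat r_{i,t}|\le1+\frac{G_{i,t-1}}\lambda,\qquad \mathbb E_t\widehat r_{i,t}^{\,2}\le\mathbb E_tc_{i,t}^2+\frac{G_{i,t-1}^2}{\lambda U_{i,t}}\,\mathbb E_t\big[c_{i,t}^2\mathbf 1\{q_t<1\}\big]. \tag{7}
$$

In particular, all scores are bounded random variables for fixed $T$.

### A.2 Proof of Lemma 2

Consider the potential

$$
\Phi_t=\frac1N\sum_{i=1}^N\sum_{k=1}^K\frac{\cosh\big(\eta_k(\widehat R_{i,t})_+\big)\exp(-\eta_k^2V^\circ_{i,t})}{k(k+1)},\qquad \Phi_0\le1 .
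$$

We show that it never increases.

Suppose $q_t<1$. Then no $V^\circ_{i,t}$ changes, and an expert with $c_{i,t}=0$ keeps its score. If $c_{i,t}>0$, Lemma 1 shows that the score is negative and moves by at most $G_{i,t-1}/\lambda$. Its positive part therefore stays zero. Hence $\Phi_t=\Phi_{t-1}$.

Suppose $q_t=1$, so that $\widehat r_{i,t}=r_{i,t}$. For $x\in\mathbb R$ and $|u|\le1/2$, we have $(x+u)_+\le|x_++u|$ and $e^{\pm u-u^2}\le1\pm u$. Therefore

$$
\cosh\big((x+u)_+\big)e^{-u^2}\le\cosh(x_++u)e^{-u^2}\le\cosh(x_+)+u\sinh(x_+).
$$

Apply this with $x=\eta_k\widehat R_{i,t-1}$ and $u=\eta_kr_{i,t}$, and use $r_{i,t}^2\le c_{i,t}^2$. By (2), $\Phi_t-\Phi_{t-1}$ is at most a multiple of $\sum_ip_{i,t}r_{i,t}=0$.

Thus $\Phi_t\le1$. Keeping one term and using $\cosh x\ge e^x/2$ gives (3).

For $\eta\in[\eta_1,1]$, choose $\eta_k\in[\eta/2,\eta]$ and note that $2\log(2NK(K+1))\le\Lambda$. For $\eta<\eta_1$, use $k=1$. Since $\eta_1^2T\le\log N$, the right side of (3) is then at most $4\log N/\eta_1\le\Lambda/\eta$. This proves the first bound in (4). The second follows with $\eta=\sqrt{\Lambda/(\Lambda+V_{i,t})}$. ∎

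### A.3 Proof of Lemma 3

In this proof, the history consists of the marks, the advice, the forecaster's actions and the purchased labels. Expectations are under $P_0$, and $t$ ranges over the window.

**Likelihood ratios.** Let $Z'_t$ indicate that round $t$ is marked and its label is bought. Put

$$x_{j,t}=f_{j,t}-1/\vartheta,\qquad \xi_t=\frac{4\gamma(2Y_t-1)}{P_0(Y_t)},$$

where $P_0(y)$ is the probability of the label $y$. Then $\xi_t$ has mean zero and $|\xi_t|\le9\gamma$. The likelihood ratio of the history under $P_j$ relative to $P_0$ is

$$L_{j,t}=\prod_{t_0<s\le t}(1+Z'_s\xi_sx_{j,s}).$$

Let $a=M^{1/4}$, so that $a\ge4\vartheta\log T$. Call $j$ *alive* at $t$ if $L_{j,s}\le a$ for all $t_0\le s<t$. Define

$$
w_{j,t}=\frac{L_{j,t-1}}M\mathbf 1\{j\text{ alive at }t\},\qquad w_t=\sum_{j\in J}w_{j,t},\qquad d_t=\sum_{j\in J}w_{j,t}x_{j,t}.
$$

Let $E_t$ be the event that $\sum_{t_0<s<t}Z'_s<m$ and that $w_s\in[1/2,2]$ for all $t_0<s\le t$. These events are predictable and decreasing, and $\sum_t\mathbf 1_{E_t}Z'_t\le m$.

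On $E_t$, we have $\sum_jw_{j,t}^2\le2a^{-3}$ and $|d_t|\le2$. Condition on a past in $E_t$ and on round $t$ being marked. Hoeffding's inequality and the variance bound give

$$
\mathbb P(|d_t|>1/a)\le2e^{-a}\le2T^{-8},\qquad \mathbb E|d_t|\le\frac1a\le\frac1{4\vartheta}. \tag{8}
$$

**The average likelihood ratio stays near one.** Let $\widetilde L_{j,t}$ be the product defining $L_{j,t}$, restricted to those $s$ for which $E_s$ holds and $j$ is alive. The average $\bar L_t=M^{-1}\sum_j\widetilde L_{j,t}$ is a martingale with increments $\mathbf 1_{E_t}Z'_t\xi_td_t$. By (8),

$$\mathbb E(\bar L_{t_1}-1)^2\le81\gamma^2\big(m/a^2+8T^{-7}\big).$$

Since $\gamma^2m\le a\log a+1$, this tends to zero uniformly as $T\to\infty$. By Kolmogorov's inequality, $\max_t|\bar L_t-1|\le1/4$ with probability at least $7/8$ once $T\ge T_0$.

**Little mass is lost.** Let $F=M^{-1}\sum_j\widetilde L_{j,t_1}\mathbf 1\{\widetilde L_{j,t_1}>a\}$ and $h(x)=x\log x-x+1$. The function $h$ is nonnegative, and $h(x)\ge x(\log a-1)$ for $x>a$. For a centered variable $z>-1$,

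$$\mathbb Eh(x(1+z))-h(x)=x\,\mathbb E[(1+z)\log(1+z)]\le x\,\mathbb Ez^2 .$$

Moreover, $x_{j,t}^2=(1-2/\vartheta)x_{j,t}+\vartheta^{-1}(1-\vartheta^{-1})$. On $E_t$, the sum $\sum_jw_{j,t}x_{j,t}^2$ is therefore at most $3/\vartheta$ when $|d_t|\le1/a$, and at most $2$ always. It follows that

$$
(\log a-1)\,\mathbb EF\le\frac1M\sum_j\mathbb Eh(\widetilde L_{j,t_1})\le81\gamma^2\Big(\frac{3m}\vartheta+4T^{-7}\Big)\le0.01\log a+1 .
$$

For $T\ge T_0$, this gives $\mathbb EF\le1/32$. Hence $F\le1/4$ with probability at least $7/8$.

By Markov's inequality, fewer than $m$ marked labels are bought in the window with probability at least $3/4$. On $E_{t-1}$, we have $\bar L_{t-1}-F\le w_t\le\bar L_{t-1}$. Since $w_{t_0+1}=1$, induction shows that the three events above together imply every $E_t$. Thus $\mathbb P(E_t)\ge1/2$ for all $t$.

**Regret.** Under $P_j$, the expected regret against $j$ in round $t$ is at least $2\gamma P_j(\widehat Y_t\ne f_{j,t})$. In a marked round, either prediction satisfies

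$$\sum_jw_{j,t}\mathbf 1\{\widehat Y_t\ne f_{j,t}\}\ge w_t/\vartheta-|d_t| .$$

The prediction precedes the label, so the change of measure uses $L_{j,t-1}$. Averaging over $j$ and applying (8), the expected regret in round $t$ is at least

$$2\gamma\mu\Big(\frac1{2\vartheta}-\frac1{4\vartheta}\Big)\mathbb P(E_t)\ge\frac\Delta8 .$$

Sum over the window, and choose a $j$ whose total is at least the average. ∎

### A.4 Proof of Theorem 1

Suppose the worst-case regret is at most $R\ge1$. Consider a window $(t_0,17t_0]$ contained in $(0,T]$, with $\Delta t_0>R$. We claim that, under $P_0$, more than $m/4$ marked labels are bought in it in expectation.

Otherwise, take $j$ from Lemma 3. Follow $P_j$ until the window ends, and set all advice and labels to zero afterwards. The expected regret against $j$ is at least $-\Delta t_0$ before the window, at least $2\Delta t_0$ within it, and nonnegative afterwards. The total exceeds $R$. This is impossible, because the environment is a mixture of deterministic sequences.

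Now apply the claim with $t_0=17^k(\lfloor R/\Delta\rfloor+1)$ for $k=0,1,\dots$. These windows are disjoint. Whenever $T\Delta/R$ exceeds an absolute constant, the expected number of marked labels under $P_0$ is therefore at least

$$
c\,\vartheta\gamma^{-2}\log M\,\log(T\Delta/R). \tag{9}
$$

In all the constructions below, expert $1$ always predicts $0$.

**Part (a).** Take $J=[N]\setminus\{1\}$, $\mu=1$, $\vartheta=2$ and $\gamma=\Delta$, and apply (9).

For arbitrary $N\ge2$, let all other experts predict $1$. Let the labels be $\mathrm{Ber}((1-\Delta)/2)$ under $P$ and $\mathrm{Ber}((1+\Delta)/2)$ under $P'$. Let $E$ be the event that at least half of the predictions equal $1$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. By the chain rule, the divergence between the laws of the histories is at most $3\Delta^2\mathbb E_PS_T$. Hence

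$$2R\ge\frac{T\Delta}2\big(P(E)+P'(E^c)\big)\ge\frac{T\Delta}4\exp(-3\Delta^2\mathbb E_PS_T).$$

Since $P$ has gap $\Delta$, rearranging proves the second assertion.

**Part (b).** Let $K'=\lfloor\frac18\log_2T\rfloor$, $\vartheta=2\theta$ and $\gamma=2/B$. Form disjoint groups $J_1,\dots,J_{K'}$, each of size

$$M=\lfloor(N-1)/K'\rfloor\ge N/\log T\ge N^{4/5}\ge(4\vartheta\log T)^4 .$$

Any remaining experts copy expert $1$. A round has type $k$ with probability $2^{-k}$, and has no type with the remaining probability. Rounds of type $k$ are the marked rounds for $J_k$.

An expert in $J_k$ has excess risk $\Delta^{(k)}=2^{1-k}/(\theta B)$. It disagrees with expert $1$ with probability $2^{-k}/\vartheta\le B\Delta^{(k)}$. Also,

$$\sum_{k:\Delta^{(k)}\le\varepsilon}2^{-k}\le\theta B\varepsilon .$$

Thus (A1)–(A3) hold with $\alpha=1$. For every $k\le K'$, we have $T\Delta^{(k)}/R\ge T^{1/8}$. By (9), each type receives at least $c\theta B^2\log N\log T$ labels in expectation. Summing over the $K'$ types proves (b).

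**Part (c).** Take $J=[N]\setminus\{1\}$ and the window $(0,T]$. Set

$$\Delta=9\varepsilon,\qquad\vartheta=2\theta,\qquad\mu=\theta B\Delta^\alpha,\qquad\gamma=\Delta^{1-\alpha}/B,$$

so that $2\gamma\mu/\vartheta=\Delta$. The environments $P_0$ and $P_j$ are i.i.d., with best experts $1$ and $j$, respectively.

Any two distinct experts disagree with probability between $\mu/\vartheta$ and $2\mu/\vartheta=B\Delta^\alpha$. Each suboptimal expert therefore has excess risk at least $\Delta$. All disagreement occurs in marked rounds, which have probability $\theta B\Delta^\alpha$. Hence every one of these environments satisfies (A1)–(A3), with $\Delta_i=\Delta$ for $i\ne*$.

Since $\Delta T/8>\varepsilon T$, Lemma 3 forces $\mathbb ES_T>m/4\ge c\theta B^2\varepsilon^{2\alpha-2}\log N$ under $P_0$. ∎

### A.5 Proof of Lemma 4

**A moment inequality.** Consider the martingale $M_s=A_s-\widehat R_{*,s}$, and put $D_s=\lambda+V_{*,s}$. We first show that

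$$
\mathbb E(M_t)_+^4\le C\,\mathbb ED_t^2. \tag{10}
$$

Fix $s$, and write $x=(M_{s-1})_+$, $D=D_{s-1}$ and $e_s=M_s-M_{s-1}$. Since $A_{s-1}\ge0$, we have $G_{*,s-1}\le x$. Also $U_{*,s}\ge D$. By (7),

$$|e_s|\le2+\frac x\lambda,\qquad \mathbb E_se_s^2\le\Big(1+\frac{x^2}{\lambda D}\Big)\mathbb E_sc_{*,s}^2 .$$

Taylor's theorem gives $\mathbb E_s(M_s)_+^6\le x^6+240(x+1)^4\,\mathbb E_se_s^2$. In the other direction, $(M_s)_+\ge x/2-2$, which implies $(M_s)_+^6\ge(x/4)^6-64$. Finally, $1/D_s\le1/D-c_{*,s}^2/(2D^2)$. Together these yield

$$
\mathbb E_s\frac{(M_s)_+^6}{D_s}-\frac{x^6}D\le\frac{\mathbb E_sc_{*,s}^2}{D^2}\Big[240(x+1)^4\Big(D+\frac{x^2}\lambda\Big)-2^{-13}x^6+32\Big].
$$

For $C_0$ large enough, the bracket is at most $C(x^4+1)D-2^{-14}x^6\le CD^3$. Summing over $s$ gives

$$\mathbb E\frac{(M_t)_+^6}{D_t}\le C\,\mathbb E\sum_{s\le t}D_{s-1}c_{*,s}^2\le C\,\mathbb ED_t^2 .$$

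Since $x^4\le x^6/D+D^2$ for all $x\ge0$ and $D>0$, we obtain (10).

**Self-bounding.** Let $\chi=\max_i(V_{i,t}-2\widetilde V_{i,t})_+$. Each $\exp(V_{i,s}-2\widetilde V_{i,s})$ is a supermartingale, because $e^u\le1+2u$ on $[0,1]$. Thus $\mathbb Ee^\chi\le N+1$ and $\|\chi\|_4\le C\Lambda$.

By (A2), the predictability of $p_s$ and Jensen's inequality,

$$\mathbb E_sc_{*,s}^2\le\mathbb E_sc_{*,s}\le B\sum_jp_{j,s}\Delta_j^\alpha\le B(\mathbb E_sr_{*,s})^\alpha .$$

A second application of Jensen's inequality gives $\widetilde V_{*,t}\le v_{*,t}\big(A_t/(t\varepsilon_t)\big)^\alpha$.

Let $y=\|A_t\|_4/(t\varepsilon_t)$. Since $0\le A_t=\widehat R_{*,t}+M_t$, inequalities (4) and (10) give

$$\|A_t\|_4^2\le C\Lambda\big(\Lambda+\|V_{*,t}\|_2\big)\le C\Lambda\big(\Lambda+v_{*,t}\,y^\alpha\big).$$

By (6), $y^2\le C(1+y^\alpha)$, and so $y\le C$.

Finally, $c_{i,s}^2\le\mathbf 1\{f_{i,s}\ne f_{*,s}\}+c_{*,s}^2$. Hence $\widetilde V_{i,t}\le v_{i,t}+\widetilde V_{*,t}$, while $V_{i,t}+\widetilde V_{i,t}\le3\widetilde V_{i,t}+\chi$. The lemma follows with

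$$X_t=7\Big(1+\frac{A_t}{t\varepsilon_t}+\frac\chi\Lambda\Big).\qquad∎$$

### A.6 Proof of Lemma 5

**Regularity of the variance proxy.** Define the predictable variable

$$\zeta_s=\max_i\frac{s\,\mathbb P_s(f_{i,s}\ne f_{j_s,s})}{U_{i,s}} .$$

Let $d_{ij}=\mathbb P(f_{i,1}\ne f_{j,1})$, and let $n_{ij}$ count the disagreements between $i$ and $j$ before round $s$. In each such round $u$, we have $c_{i,u}+c_{j,u}\ge1$. Hence $U_{i,s}\ge\lambda+n_{ij_s}/2$.

Under (A1), $n_{ij}$ is binomial, so $\mathbb Ee^{-n_{ij}}\le e^{-(s-1)d_{ij}/2}$. The variable $\chi'=\max_{i,j}\big((s-1)d_{ij}/2-n_{ij}\big)$ is nonnegative, since $i=j$ is allowed, and it satisfies $\mathbb Ee^{\chi'}\le N^2$. From $sd_{ij}\le1+2n_{ij}+2\chi'$ we get $\zeta_s\le4+2\chi'/\lambda$. Therefore

$$
\mathbb Ee^{4\zeta_s}\le e^{16}N^{16/\lambda}\le C. \tag{11}
$$

**A multiplicative recursion.** Fix $t$ and $i$, and let $\eta=\sqrt{\Lambda/v_{i,t}}\le1$. For $s\le t$, define

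$$H_{i,s}=\eta(V_{i,s}+\widetilde V_{i,s})+\frac{2\Lambda}\eta+A_s-\widehat R_{i,s}.$$

By (4), $H_{i,s}\ge G_{i,s}+\Lambda/\eta$. Put

$$b_s=\frac{\eta\,\mathbb E_sc_{i,s}^2}{H_{i,s-1}},\qquad z_s=\frac{\mathbb E_sr_{i,s}-\widehat r_{i,s}}{H_{i,s-1}} .$$

Since $\mathbb E_s(r_{*,s}-r_{i,s})=\mathbb E_s(\ell_{i,s}-\ell_{*,s})\ge\Delta_i$,

$$
H_{i,s}\ge\Delta_i+(1+b_s+z_s)H_{i,s-1}. \tag{12}
$$

The variable $b_s$ is predictable and lies in $[0,1/\lambda]$. By (7) and part 2 of Lemma 1,

$$\mathbb E_sz_s=0,\qquad|z_s|\le\frac2\lambda,\qquad\mathbb E_sz_s^2\le\frac{b_s}\lambda+\frac{\zeta_s}{\lambda s}.$$

Let $\nu=\lambda/8$, which is at least $\max\{32,\log N\}$ for large $C_0$. Taylor's theorem gives $(1+x)^{-\nu}\le1-\nu x+\nu^2x^2$ for $|x|\le3/\lambda$. Hence

$$
\mathbb E_s(1+b_s+z_s)^{-\nu}\le1-\nu b_s+\nu^2\Big(\frac{2b_s}\lambda+\frac{\zeta_s}{\lambda s}\Big)\le\exp\Big(\frac{\nu\zeta_s}{8s}\Big). \tag{13}
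$$

**Negative moments.** Let $I=\{\lceil t/2\rceil,\dots,t\}$, and define

$$\Pi_u=\prod_{u<s\le t}(1+b_s+z_s),\qquad Q=\sum_{t/2<s\le t}\frac{\zeta_s}s .$$

The variable $Q$ does not depend on $i$. Since $\zeta_s$ is predictable and nonnegative, (13) gives $\mathbb E[\Pi_u^{-\nu}e^{-\nu Q/8}]\le1$ for each $u\in I$.

Unrolling (12) gives $H_{i,t}\ge\Delta_i\sum_{u\in I}\Pi_u$. Since $|I|\ge t/2$ and $x\mapsto x^{-\nu}$ is convex,

$$\mathbb E\Big[\Big(\frac{\Delta_it}{2H_{i,t}}\Big)^\nu e^{-\nu Q/8}\Big]\le\frac1{|I|}\sum_{u\in I}\mathbb E\big[\Pi_u^{-\nu}e^{-\nu Q/8}\big]\le1 .$$

Set $W_t=1+\max_i\Delta_it/H_{i,t}$. Summing over $i$ shows that

$$\|(W_t-1)e^{-Q/8}\|_{32}\le2N^{1/\nu}\le C.$$

The weights $1/s$ in $Q$ sum to at most one, so Jensen's inequality and (11) give $\|e^{Q/8}\|_{32}\le C$. By Hölder's inequality, $\|W_t\|_{16}\le C$.

Finally, Lemma 4 and (6) give $H_{i,t}+\widehat R_{i,t}\le4X_t\sqrt{\Lambda v_{i,t}}$. Combining this with $H_{i,t}\ge\Delta_it/W_t$ proves the lemma. ∎

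### A.7 Proof of Theorem 2

**Part (a).** If $T<\log N$, then $\mathrm{Reg}_T\le T\le\sqrt{T\log N}$. Otherwise $\eta_1=y\sqrt{\log N/T}$ for some $y\in[1/2,1]$. Unbiasedness and (3) with $k=1$ give

$$\mathrm{Reg}_T=\max_i\mathbb E\widehat R_{i,T}\le(y+3/y)\sqrt{T\log N}\le7\sqrt{T\log N}.$$

**Regret in parts (b) and (c).** If $T<B\Lambda$, all the remaining claims follow from $\mathrm{Reg}_T\le T$ and $S_T\le T$. Otherwise Lemma 4 gives $\mathrm{Reg}_T=\mathbb EA_T\le CT\varepsilon_T$. In the gap case, $T\varepsilon_T=\Lambda/\Delta$.

**A dichotomy.** Fix $B\Lambda\le t<T$, and write $W=W_t$ and $X=X_t$. For an expert with $\Delta_i\ge\varepsilon_t$, put

$$\rho_i=\frac{\Lambda v_{i,t}}{(\Delta_it)^2}=\Big(\frac{\varepsilon_t}{\Delta_i}\Big)^{2-\alpha}.$$

If $8WX\sqrt{\rho_i}<1$, then Lemma 5 gives $G_{i,t}\ge\Delta_it/(2W)$. Thus at least one of the following holds:

$$
8WX\sqrt{\rho_i}\ge1,\qquad\text{or}\qquad q_{i,t+1}\le\frac{4W^2\lambda U_{i,t+1}}{(\Delta_it)^2}+\frac{2W\lambda}{\Delta_it}. \tag{14}
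$$

**Labels in part (b).** Let $t\ge\Lambda/\Delta^2$. For every $i\ne*$, we then have $\Delta_i=\Delta\ge\varepsilon_t$, $\rho_i=\Lambda/(\Delta^2t)$ and $U_{i,t+1}\le Ct$. By (14) and part 3 of Lemma 1,

$$q_{t+1}\le C(WX)^3\Big(\frac\Lambda{\Delta^2t}\Big)^{3/2}+CW^2\frac\lambda{\Delta^2t}.$$

Hölder's inequality gives $\mathbb E(WX)^3\le\|W\|_{12}^3\|X\|_4^3\le C$. Bound each of the first $\lceil\Lambda/\Delta^2\rceil$ rounds by one label, and sum over the rest. This gives

$$\mathbb ES_T\le\frac{C\Lambda}{\Delta^2}+\frac{C\lambda}{\Delta^2}\log\Big(e+\frac{T\Delta^2}\Lambda\Big),$$

which implies (b).

**Labels in part (c).** We first bound the variance proxy of the leader $j=j_{t+1}$. If $\Delta_j\le\varepsilon_t$, then $v_{j,t}=v_{*,t}$. Otherwise, $\widehat R_{j,t}\ge-1$ and Lemma 5 give $\Delta_jt/W\le5X\sqrt{\Lambda v_{j,t}}$. Since $\alpha\le2-\alpha$,

$$\frac{v_{j,t}}{v_{*,t}}=\Big(\frac{\Delta_j}{\varepsilon_t}\Big)^\alpha\le\frac1{\rho_j}\le25W^2X^2 .$$

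In either case, Lemma 4 yields $U_{i,t+1}\le CW^2X^3v_{i,t}$ for every $i$.

For $\Delta_i\ge\varepsilon_t$, we also have $v_{i,t}\ge\Delta_it$, and so $\lambda/(\Delta_it)\le\rho_i$. Both alternatives in (14) therefore imply

$$q_{i,t+1}\le CW^4X^3\rho_i .$$

Group the experts according to whether $\Delta_i\le\varepsilon_t$ or $\Delta_i\in(2^k\varepsilon_t,2^{k+1}\varepsilon_t]$. By part 3 of Lemma 1, (A1) and (A3),

$$
\mathbb E_{t+1}q_{t+1}\le\theta B\varepsilon_t^\alpha+CW^4X^3\sum_{k\ge0:\ 2^k\varepsilon_t<1}2^{-k(2-\alpha)}\,\theta B(2^{k+1}\varepsilon_t)^\alpha .
$$

Let $L=\min\{(1-\alpha)^{-1},\log T\}$. The sum has $O(\log T)$ terms and common ratio $4^{-(1-\alpha)}$. Moreover, $\mathbb E[W^4X^3]\le\|W\|_{16}^4\|X\|_4^3\le C$. Hence $\mathbb Eq_{t+1}\le CL\theta B\varepsilon_t^\alpha$.

Next,

$$\sum_{t\le T}\varepsilon_t^\alpha=\varepsilon_T^\alpha\sum_{t\le T}(T/t)^{\alpha/(2-\alpha)}\le CLT\varepsilon_T^\alpha .$$

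The first $\lceil B\Lambda\rceil$ rounds contribute at most $2T\varepsilon_T^\alpha$ labels. Since $T\varepsilon_T^\alpha=B\Lambda\varepsilon_T^{2\alpha-2}$, part (c) follows. ∎

**Verification of Remark 1.** Lemmas 1 and 2 do not depend on the form of $U_{i,t}$. Apart from (11), the proofs of Lemma 4, Lemma 5 and part (b) use only the conditional form of (A2) and two further facts: $U_{*,s}\ge\lambda+V_{*,s-1}$, and $U_{i,t+1}\le Ct$ for $t\ge\Lambda$. All of these hold in the setting of Remark 1. With $U_{i,s}=\lambda+2s$, we have $\zeta_s\le1$, so (11) holds as well. ∎

### A.8 Proof of Corollary 1

We use the following standard fact. With all labels observed, exponential weighting with rate $\sqrt{8\log N/T}$ has expected regret at most $\sqrt{(T/2)\log N}$ over any $T$ or fewer rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Fix an integer $k\ge1$. If $T\le4^{k+1}\log N$, use that forecaster from the start. It buys at most $4^{k+1}\log N$ labels.

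Otherwise $k\le K$. Let $m=\lfloor4^{-k}T\rfloor$, which is at least $4^{-k}T/2$. Run Algorithm 1 until the round $\tau$ in which it buys its $m$-th label, with $\tau=T$ if there is no such round. Use exponential weighting with all labels for the remaining rounds.

Since $V^\circ_{i,\tau}\le m$, inequality (3) gives $\widehat R_{i,\tau}\le Ck2^{-k}\sqrt{T\log N}$. By optional stopping, the same bound holds for the expected regret against $i$ up to time $\tau$. Choosing $k$ with $Ck2^{-k}\le\delta/\sqrt2$ proves the regret bound.

By Markov's inequality, the switch occurs with probability at most $\mathbb ES_T/m$. The expected number of labels is therefore at most $(1+T/m)\mathbb ES_T\le(1+2\cdot4^k)\mathbb ES_T$. ∎
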